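# The Order of Sampling in Constrained Thompson Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Constrained Thompson sampling for link rate selection is implemented by drawing the success probabilities one at a time, lowest rate first, and truncating each Beta distribution so that the draws remain monotone. The draws could be made in any of $n!$ orders. We ask whether the order affects the regret, and show that it decides whether the algorithm works at all. For every fixed order and every channel, the expected regret is either logarithmic or at least a power of the horizon, and a simple combinatorial test tells which. With three or more rates, the published order fails the test whenever the lowest rate is not optimal. In fact, every order but one has almost surely linear regret on an open set of channels. The exception, highest rate first, has exactly the regret constant of an algorithm that ignores monotonicity. One adaptive change removes both defects. If the rate with the largest posterior median throughput is moved to the front of the published order, the sampler attains the Graves–Lai lower bound, almost surely and in expectation. It needs $O(n)$ operations per slot and no tuning, forced exploration or linear programming.**

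***Index Terms*—Constrained Thompson sampling, link rate selection, sequential sampling, asymptotic optimality.**

## I. Introduction

A transmitter chooses one of the rates $0<r_1<\dots<r_n$ in each time slot. A transmission at rate $r_i$ succeeds with unknown probability $\theta_i$, independently of the past, and only its outcome is observed. By a *channel* we mean a vector with $1>\theta_1\ge\dots\ge\theta_n>0$ for which $\mu_i=r_i\theta_i$ has a unique maximizer $i^*$. We abbreviate the subscript $i^*$ to $*$. Let $i(t)$ be the index chosen in slot $t$ and $N_i(T)$ the number of uses of $r_i$ in $T$ slots. With $\Delta_i=\mu_*-\mu_i$, the regret is
$$R(T)=\sum_{i\ne i^*}\Delta_iN_i(T).$$

Two constants serve as benchmarks. Let $D$ be the Bernoulli KL divergence, with natural logarithms, and let
$$D^+(p,x)=D(p,x)\mathbb 1\{x>p\}=\int_0^x\frac{(v-p)^+}{v(1-v)}\,dv. \tag{1}$$
Rate $r_j$ would tie with the optimal rate if its success probability were $\xi_j=\mu_*/r_j$. Put $J=\{j\ne i^*:\xi_j<1\}$. If monotonicity is ignored, the optimal coefficient of $\log T$ is [2]
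$$C_{\rm ind}=\sum_{j\in J}\frac{\Delta_j}{D(\theta_j,\xi_j)}.$$
To account for monotonicity, let $A_j=\{1,\dots,j\}$ for $j<i^*$ and $A_j=\{i^*+1,\dots,j\}$ for $j>i^*$, and define
$$C_{\rm mon}=\min\Big\{\sum_{l\ne i^*}c_l\Delta_l:\ c\ge0,\ \sum_{l\in A_j}c_lD^+(\theta_l,\xi_j)\ge1\ \ \forall j\in J\Big\}. \tag{2}$$
By [1, Theorem 2], which specializes the bound of Graves and Lai [4], an algorithm whose expected regret is $T^{o(1)}$ on every channel satisfies $\liminf \mathbb E R(T)/\log T\ge C_{\rm mon}$.

Gupta, Eryilmaz and Srikant [1] exploit monotonicity through Constrained Thompson Sampling (CoTS), which they implement by Sequential Inverse Transform Sampling (SITS). SITS visits the indices in the order $1,2,\dots,n$ and truncates each Beta draw at the preceding one. Any other order gives an equally cheap sampler of monotone vectors. We ask which order should be used.

Our results are as follows.

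1) We determine, for every fixed order and every channel, whether the expected regret is logarithmic. When it is not, it is at least $T^{\alpha-o(1)}$ for an explicit $\alpha>0$ (Theorems 1 and 4).
2) For $n\ge3$, SITS has logarithmic expected regret only if $i^*=1$. Every fixed order except $n,n-1,\dots,1$ has almost surely linear regret on an open set of channels (Corollary 1).
3) The order $n,n-1,\dots,1$ has regret $(C_{\rm ind}+o(1))\log T$, so it gains nothing from monotonicity (Theorem 2).
4) Moving the current leader to the front of the SITS order gives regret $(C_{\rm mon}+o(1))\log T$ on every channel, which is optimal (Theorem 3).

## II. Existing Algorithms

KL-R-UCB [2] and Modified Thompson Sampling [3] treat the rates as unrelated arms, and the former attains $C_{\rm ind}$. The guarantee for CoTS in [1] is a high-probability bound with the unstructured coefficients. It concerns exact posterior sampling on a finite parameter set, and our results do not contradict it.

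SITS is presented in [1] as an exact sampler. Vinjam et al. [5], the closest earlier work, observed that it is not: the normalizing constant of each truncated draw depends on the earlier draws. They replace it by 1000 Gibbs iterations per slot and evaluate the result by simulation. Phan et al. [10] showed that approximate inference can cause linear regret in general. To our knowledge, the regret of SITS and the effect of its order have not been studied. Sequential truncation also underlies the GHK method for Gaussian probabilities [11], [12], where variables are reordered to reduce variance.

General algorithms for structured bandits [6], [7], [8] attain Graves–Lai bounds, under regularity conditions, by computing or tracking the solution of a program such as (2). MINTS [9] is a recent sampling alternative that solves one constrained likelihood problem per arm. Its sharp constants are proved almost surely, for unstructured and unimodal problems, and expected regret under general constraints is left open there. For the monotone problem, we obtain the sharp constant in expectation from a single pass of one-dimensional draws.

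We borrow several ideas. Organizing exploration around a leader comes from unimodal bandits [2], [13]. Inverse posterior probabilities are used in [14], and polynomial growth of the optimal arm's count in [15]. Our lower bound uses a change of measure in the spirit of [16].

## III. LF-SITS: Leader-First Sequential Sampling

An *order rule* selects a permutation of $1,\dots,n$ in each slot, as a function of the history.

**Algorithm 1** Sequential sampling with an order rule

Set $s_i=f_i=0$ for all $i$. For $t=1,2,\dots$:

1) Set $\lambda_0=1$ and $\lambda_{n+1}=0$, and regard these as already drawn.
2) Visit the indices in the selected order. At index $i$, let $a<i<b$ be the nearest indices already drawn. Draw $\lambda_i$ from ${\rm Beta}(s_i+1,f_i+1)$ conditioned on $[\lambda_b,\lambda_a]$.
3) Transmit at the rate with index $i(t)=\arg\max_i r_i\lambda_i$.
4) Increment $s_{i(t)}$ after a success and $f_{i(t)}$ after a failure.

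We call $\lambda_a$ the *ceiling* and $\lambda_b$ the *floor* of $i$, and we say that $i(t)$ *wins* the slot. An index is *uncapped* if it is drawn before all lower indices, so that its ceiling is 1.

SITS uses the fixed order $1,\dots,n$. The *descending* sampler uses $n,\dots,1$. Let $\nu_i$ be the median of ${\rm Beta}(s_i+1,f_i+1)$, and let the *leader* be an index maximizing $r_i\nu_i$. **LF-SITS draws the leader first and the other indices in increasing order.**

### A. Intuition

A low rate that is clearly inferior is seldom used, so its Beta distribution stays wide. If it is drawn before $i^*$, it occasionally imposes a low ceiling on $\lambda_*$. The slot then goes to some third rate, and the distribution responsible for the mistake is not updated.

The descending order avoids this because it has no ceilings. However, ceilings are the means by which failures at one rate discourage trials at higher rates. LF-SITS removes the ceiling on the leader and keeps the others.

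### B. Implementation

Only one median changes per slot. LF-SITS therefore costs one inverse distribution function evaluation and one maximization more than SITS.

## IV. Estimates Valid for Every Order

We generate the outcomes at each rate in advance, as independent Bernoulli sequences. Let $F_{i,m}$ be the Beta distribution function after the first $m$ outcomes at rate $r_i$. For any Beta distribution function $F$, with density $g$, put
$$S=1-F,\qquad \Lambda=-\log S,\qquad Q(x,x')=1-\frac{F(x)}{F(x')}\quad(0<x<x'\le1).$$
Within slot $t$, we write $N_i$ for $N_i(t-1)$ and $F_i$ for $F_{i,N_i}$, and similarly for $S,\Lambda,Q$. The law of the draws given the history is $\mathbb P_t$. It is unchanged if we also condition on all the outcome sequences. Let
$$\rho=\min_i r_{i+1}/r_i>1,\qquad\gamma=1-1/\rho .$$
The constants $C<\infty$ and $q\in(0,1)$ may change from line to line.

We use Lévy's conditional Borel–Cantelli lemma. For adapted events with conditional probabilities $\pi_t$, almost surely only finitely many occur if $\sum\pi_t<\infty$, and otherwise their number up to time $T$ is asymptotic to $\sum_{t\le T}\pi_t$. We also use the fact that a variable conditioned on $[u,v]$ is stochastically increasing in $u$ and in $v$.

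**Lemma 1.** *Let $Z$ have the law ${\rm Beta}(s+1,f+1)$ conditioned on $[u,v]$, and let $0<x<x'\le1$.*

*(a) $\mathbb P(Z\ge x)\le S(x)/S(u)$ and $\mathbb P(Z\ge\max\{x,\rho u\})\le S(x)^\gamma$.*

*(b) If $v\ge x'$, then $\mathbb P(Z\ge x)\ge Q(x,x')$. If also $u\le x$ and $w\ge x'$, then $\mathbb P(x\le Z<w)\ge F(w)Q(x,x')$.*

*(c) For $\beta\in(0,1)$, the ratio $F(\beta v)/F(v)$ is nondecreasing in $v$.*

*Proof.* (a) The first bound follows by raising $v$ to 1. Since $g$ is log-concave, $\Lambda$ is convex, and $\Lambda(0)=0$. Hence
$$\Lambda(w)-\Lambda(u)\ge\gamma\Lambda(w)\quad\text{for }\rho u\le w<1. \tag{3}$$
Applying the first bound at $w=\max\{x,\rho u\}$ gives the second, which is trivial if $w\ge1$.

(b) For the first claim, lower the interval to $[0,x']$. For the second, let $w'=\min\{v,w\}\ge x'$. The probability is at least
$$\frac{F(w')-F(x)}{F(v)}=\frac{F(w')}{F(v)}\,Q(x,w')\ge F(w)Q(x,x').$$

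(c) The ratio is the $g$-weighted average over $w\in[0,v]$ of
$$\frac{\beta g(\beta w)}{g(w)}=\beta^{s+1}\Big(\frac{1-\beta w}{1-w}\Big)^f,$$
which is nondecreasing in $w$. □

A winning draw is at least $\rho$ times its floor. Thus, under every order rule,
$$\mathbb P_t(i(t)=j,\ \lambda_j\ge x)\le S_j(x)^\gamma. \tag{4}$$

With $m=s+f$ we have $S(x)=\mathbb P({\rm Bin}(m+1,x)\le s)$, and in particular $F(x)\ge x^{m+1}$. If $m\to\infty$ and $s/m\to p\in[0,1)$, the standard binomial estimates give
$$\Lambda/m\to D^+(p,\cdot),\qquad \log F(x)=o(m)\ \text{ for fixed }x\ge p,\ x>0. \tag{5}$$
The first convergence is uniform on compact subsets of $[0,1)$, because the functions are monotone and the limit is continuous.

For $0\le p<x<1$, define
$$\psi_{p,x}(u)=\min\{1,\ D^+(p,u)/D(p,x)\}.$$

**Lemma 2.** *Fix $i$, and let $0<x<x'\le1$.*

*(a) If $x<\theta_i$, then $\mathbb E[F_{i,m}(x)/F_{i,m}(x')]\le Cq^m$, and $\sup_m1/Q_{i,m}(x,x')$ has a finite moment of some order $1+\eta>1$. If $x>\theta_i$, then $\mathbb E S_{i,m}(x)\le Cq^m$.*

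*(b) Almost surely, $-\frac1m\log S_{i,m}(x)$ and $-\frac1m\log Q_{i,m}(x,x')$ both tend to $D^+(\theta_i,x)$.*

*(c) Let $x>\theta_i$, $\psi=\psi_{\theta_i,x}$ and $\epsilon>0$. There is an almost surely finite $V$ such that, whenever $0\le L\le mD(\theta_i,x)$ and $u\le u'<1$,*
$$\Lambda_{i,m}(u')-\Lambda_{i,m}(u)\ge L\big(\psi(u')-\psi(u)\big)-\epsilon L-V.$$

*Proof.* (a) Take a nondegenerate compact interval $I\subset(x,\min\{x',\theta_i\})$. By Jensen's inequality, the quantity $1/Q-1=F(x)/(F(x')-F(x))$ is at most $x/|I|$ times the average of $g(w)/g(w')$ over $(w,w')\in[0,x]\times I$. Taking expectations over the outcomes,
$$\mathbb E\Big(\frac{g(w)}{g(w')}\Big)^{1+\eta}=\Big[\theta_i\Big(\frac w{w'}\Big)^{1+\eta}+(1-\theta_i)\Big(\frac{1-w}{1-w'}\Big)^{1+\eta}\Big]^m .$$
At $\eta=0$ the bracket equals $1-\frac{(w'-w)(\theta_i-w')}{w'(1-w')}<1$. By compactness, it is at most some $q<1$ throughout $[0,x]\times I$ for a small $\eta>0$. A second use of Jensen's inequality gives
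$$\mathbb E(1/Q_{i,m}-1)^{1+\eta}\le Cq^m.$$
The first claim follows since $F(x)/F(x')\le 1/Q-1$, and the second by summing over $m$. The third is the first with $x'=1$ and with successes and failures interchanged.

(b) The claim for $S$ is (5) with the strong law. If $x<\theta_i$, then $Q\to1$ by (a). Otherwise write $Q=(S(x)-S(x'))/F(x')$, and note that $F(x')\to1$ and $S(x')/S(x)\to0$.

(c) Replacing $u,u'$ by their minima with $x$ does not increase the left side or change the right side. By uniform convergence, for $m$ beyond some random $m_0$ the left side is at least $mD(\theta_i,x)(\psi(u')-\psi(u)-\epsilon)^+$. Take $V=m_0D(\theta_i,x)$ to cover smaller $m$. □

Fix $y$ with $\max_{j\ne i^*}\mu_j<y<\mu_*$. Call a slot *high* if $\max_ir_i\lambda_i\ge y$, and *low* otherwise. Let $Y(T)$ be the number of high slots up to $T$ that are won by a suboptimal index.

**Lemma 3.** *The following hold under every order rule.*

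*(a) $\mathbb P(Y(T)>u)\le CTq^u$. Hence $Y(T)/\log T$ is bounded in $L^2$, and its limit superior is almost surely at most a deterministic constant.*

*(b) Almost surely, $\liminf N_*(T)/T>0$.*

*(c) For $0<z<\theta_*<x$ and $z<z'\le1$, the sums over all slots of $\mathbb E[F_*(z)/F_*(z')]$ and of $\mathbb E S_*(x)$ are finite.*

*Proof.* (a) If $j\ne i^*$ wins more than $m_0$ high slots, it wins one while $N_j\ge m_0$. By (4) and Lemma 2(a), this has probability at most
$$T\sum_{m\ge m_0}\mathbb E\big[S_{j,m}(y/r_j)^\gamma\big]\le CTq^{m_0}.$$
Take a union bound over $j$. Note that the bound for $j$ involves only the outcomes at rate $r_j$.

(b) Choose $1=z_0>z_1>\dots>z_{i^*}=y/r_*$ with $z_1<\theta_*$, and put
$$W=\prod_{l\le i^*}\sup_m\frac1{Q_{l,m}(z_l,z_{l-1})}.$$
The factors are independent and $z_l<\theta_l$, so $\mathbb EW^{1+\eta}<\infty$ for some $\eta>0$.

Suppose that every index $a\le i^*$ drawn so far in a slot has $\lambda_a\ge z_a$. Then the next index $l\le i^*$ to be drawn has ceiling at least $z_{l-1}$. By Lemma 1(b), $\lambda_*\ge y/r_*$ with probability at least $1/W$, whatever the order. So, given the outcome sequences, the number of high slots up to $T$ exceeds $T/(2W)$ except with probability at most $e^{-T/(8W)}$. All but $Y(T)$ of these slots are won by $i^*$, and (b) follows from the Borel–Cantelli lemma.

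(c) Choose $\zeta>0$ with $(1-2\zeta)(1+\eta)>1$. Then
$$\mathbb P(N_*(T)\le T^\zeta)\le\mathbb P(W>T^{1-2\zeta})+e^{-T^{2\zeta}/8}+\mathbb P\big(Y(T)>\tfrac12T^{2\zeta}-T^\zeta\big),$$
which is summable in $T$. If $h_m\in[0,1]$ and $\mathbb Eh_m\le Cq^m$, then
$$\mathbb Eh_{N_*(T)}\le\mathbb P(N_*(T)\le T^\zeta)+\sum_{m>T^\zeta}Cq^m$$
is summable as well. Apply Lemma 2(a). □

We record one consequence. Let $v$ be the ceiling of $i^*$, let $z<\theta_*$, and put $z'=\min\{\rho z,1\}$. Then
$$\mathbb P_t\big(\lambda_*\le\min\{z,v/\rho\}\big)\le F_*(z)/F_*(z'). \tag{6}$$
Indeed, given the earlier draws, the probability is at most $F_*(\min\{z,v/\rho\})/F_*(v)$. For $v\ge z'$ the bound is immediate, and for $v<z'$ it follows from Lemma 1(c). By Lemma 3(c), the event in (6) occurs in a finite expected number of slots.

The last estimate limits how much a draw can be helped by floors. The *floor chain* of $j_0$ is the sequence $j_0<j_1<\dots<j_d$ in which $\lambda_{j_{h+1}}$ is the floor of $j_h$ and $j_d$ has floor 0. We set $j_{d+1}=n+1$.

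**Lemma 4.** *Let $p_0\ge\dots\ge p_d\ge0$ and $1>x_0\ge\dots\ge x_d$, with $p_h<x_h$, and put $\psi_h=\psi_{p_h,x_h}$. Let $L_0=L'$ and $L_1=\dots=L_d=L$, where $L'\ge L\ge0$, and let $\omega\ge0$. Suppose that in slot $t$, for all $h$ and all $u\le u'<1$,*
$$\Lambda_{j_h}(u')-\Lambda_{j_h}(u)\ge L_h\big(\psi_h(u')-\psi_h(u)\big)-\omega .$$
*Then, with $B=(L+\gamma(L'-L)-n\omega)^+$,*
$$\mathbb P_t(i(t)=j_0,\ \lambda_{j_0}\ge x_0)\le(1+B)^ne^{-B}.$$

*Proof.* By (1), $\psi_{p,x}$ is the distribution function of the density on $[0,x]$ proportional to $(v-p)^+/(v(1-v))$. For $p'\le p$, the ratio $(v-p)^+/(v-p')$ is nondecreasing on $(p',x]$. Hence $\psi_{p,x}\le\psi_{p',x}$. Decreasing $x$ also increases $\psi$, so $\psi_0\le\psi_1\le\dots\le\psi_d$.

Let $Z_h=\Lambda_{j_h}(\lambda_{j_h})-\Lambda_{j_h}(\lambda_{j_{h+1}})$. By Lemma 1(a), given the earlier draws, $Z_h$ is stochastically dominated by a unit exponential variable. Therefore
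$$\mathbb P_t\Big(\sum_hZ_h\ge B\Big)\le(1+B)^ne^{-B}.$$

Put $w=\psi_0(\lambda_{j_1})$. The hypothesis and the ordering of the $\psi_h$ give, by telescoping, $\sum_{h\ge1}Z_h\ge Lw-d\omega$. If $j_0$ wins with $\lambda_{j_0}\ge x_0$, then the hypothesis and (3) give
$$Z_0\ge L'\max\{1-w,\gamma\}-\omega\ge L(1-w)+\gamma(L'-L)-\omega.$$
Adding the two bounds shows that $\sum_hZ_h\ge B$ on this event. □

## V. Upper Bounds

### A. Safe Orders

Call a fixed order *safe* for a channel if $i^*$ is uncapped, or if $i^*=n$ and the order begins with $1,n$.

**Theorem 1.** *If a fixed order is safe for the channel, then $\mathbb ER(T)=O(\log T)$.*

*Proof.* By Lemma 3(a), it suffices to count the low slots won by suboptimal indices. In these slots $\lambda_*<z:=y/r_*$. If $i^*$ is uncapped, this has conditional probability at most $F_*(z)$, and Lemma 3(c) applies. In the other case, the ceiling of $i^*$ is $\lambda_1$. A win by any other index forces $\lambda_*\le\lambda_1/\rho$, so (6) applies. □

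### B. Rules That Leave the Leader Uncapped

Both the descending sampler and LF-SITS always leave the leader uncapped.

Call a draw *tame* if $\lambda_l<\max\{\nu_l,\rho u\}$, where $u$ is its floor. By Lemma 1(a), each draw is tame with conditional probability at least $1-2^{-\gamma}$. Let $w\ge\max_lr_l\nu_l$. A tame index either has $r_l\lambda_l<w$ or is beaten by the index that supplies its floor. So it cannot win if some draw has $r_j\lambda_j\ge w$. Requiring all draws except $\lambda_j$ to be tame gives
$$\mathbb P_t(i(t)=j)\ge\kappa_0S_j(w/r_j)\quad\text{for uncapped }j, \tag{7}$$
where $\kappa_0=(1-2^{-\gamma})^n$.

**Lemma 5.** *Suppose that the leader is always uncapped.*

*(a) The expected number of slots in which the leader is not $i^*$ is finite. For each $z<\theta_*$, so is the expected number with $\lambda_*<z$.*

*(b) $R(T)/\log T$ is uniformly integrable. There is a constant $K$ such that almost surely $N_j(t)\le K\log t$ for all $j\ne i^*$ and all large $t$.*

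*Proof.* If $j\ne i^*$ leads, then $r_*\nu_*<y$ or $r_j\nu_j\ge y$. In the first case $F_*(y/r_*)\ge1/2$, and Lemma 3(c) bounds the expected number of such slots.

In the second case $S_j(y/r_j)\ge1/2$. By (7), the leader wins with probability at least $\kappa_0/2$, and $j$ wins at most once for each value of $N_j$. The expected number of such slots is therefore at most
$$\frac2{\kappa_0}\sum_m\mathbb P\big(S_{j,m}(y/r_j)\ge\tfrac12\big)<\infty .$$

When $i^*$ leads, $\mathbb P_t(\lambda_*<z)\le F_*(z)$, which completes (a). In particular, the total number of low slots is integrable, so (b) follows from Lemma 3(a). □

For the rest of this section, fix $j\ne i^*$ and write $\pi_t=\mathbb P_t(i(t)=j)$. Lévy's lemma gives two counting rules, valid almost surely for $c>0$ and $\epsilon\in(0,1)$.

* **(U)** If $\sum_t\pi_t\mathbb 1\{N_j\ge c\log t\}<\infty$, then $\limsup N_j(t)/\log t\le c$. Indeed, $j$ wins only finitely often while its count is above the threshold.
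* **(L)** If $N_j\le c\log t$ implies $\pi_t\ge t^{\epsilon-1}$ for all large $t$, then $\liminf N_j(t)/\log t\ge c$. Otherwise $N_j(T)\le c\log(T/2)$ for infinitely many $T$. For large such $T$ we have $\sum_{t\le T}\pi_t\ge T^\epsilon/2$, contradicting Lévy's lemma.

If $x<\xi_j$, then a win by $j$ with $\lambda_j<x$ forces $\lambda_*<r_jx/r_*<\theta_*$. Under the hypothesis of Lemma 5, it follows that
$$\sum_t\mathbb P_t(i(t)=j,\ \lambda_j<x)<\infty\quad\text{almost surely}. \tag{8}$$
If $j\notin J$, we may take any $x\in(\theta_j,1)$. Then (4), (8), Lemma 2(b) and (U) give $\limsup N_j(t)/\log t\le1/(\gamma D(\theta_j,x))$. Letting $x\uparrow1$, we obtain
$$N_j(t)=o(\log t)\quad\text{almost surely, for suboptimal }j\notin J. \tag{9}$$

### C. The Descending Order

**Theorem 2.** *For the descending sampler and every channel, $R(T)/\log T\to C_{\rm ind}$ almost surely and in $L^1$.*

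*Proof.* By (9) and Lemma 5(b), it suffices to show that $N_j(t)/\log t\to1/D(\theta_j,\xi_j)$ almost surely for $j\in J$.

Eventually $i^*$ leads, and $\nu_*\to\theta_*$. For $x\in(\xi_j,1)$, (7) therefore gives $\pi_t\ge\kappa_0S_j(x)$ for all large $t$. Using Lemma 2(b) and (L), and letting $x\downarrow\xi_j$, we get
$$\liminf N_j(t)/\log t\ge1/D(\theta_j,\xi_j)\quad\text{for all }j\in J. \tag{10}$$

For the reverse inequality, fix $\epsilon>0$ and $x$ slightly below $\xi_j$. The floor chain of $j$ is $j,j+1,\dots,n$. We apply Lemma 4 with the following pairs $(p_h,x_h)$:

* $(\theta_j,x)$ for $j$;
* $(\theta_l,\xi_l)$ for each suboptimal $l>j$;
* $(\theta_*,x')$ for $i^*$, if it is in the chain, with $x'$ slightly above $\theta_*$.

Both coordinates are nonincreasing along the chain. Consider the slots in which $N_jD(\theta_j,x)\ge(1+\epsilon)\log t$. By (10), Lemma 3(b) and Lemma 2(c), the hypothesis of Lemma 4 holds in these slots with
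$$L=(1-o(1))\log t,\qquad L'=(1+\epsilon)\log t,\qquad\omega=o(\log t).$$
Thus $\mathbb P_t(i(t)=j,\lambda_j\ge x)\le t^{-1-\gamma\epsilon+o(1)}$ in these slots. By (8) and (U), $\limsup N_j(t)/\log t\le(1+\epsilon)/D(\theta_j,x)$. Let $\epsilon\downarrow0$ and $x\uparrow\xi_j$. □

### D. Optimality of LF-SITS

Set $c_j^*=0$ for suboptimal $j\notin J$. For $j\in J$, in increasing order, set
$$G_j=\sum_{l\in A_j\setminus\{j\}}c_l^*D^+(\theta_l,\xi_j),\qquad c_j^*=\frac{(1-G_j)^+}{D(\theta_j,\xi_j)}. \tag{11}$$

**Lemma 6.** *The vector $c^*$ solves (2).*

*Proof.* It is feasible by construction. We claim that, for $j\in J$ and $l,l+1\in A_j$,
$$D^+(\theta_l,\xi_j)/\Delta_l\le D^+(\theta_{l+1},\xi_j)/\Delta_{l+1}. \tag{12}$$
We may assume $\theta_l<\xi_j$. Then $\Delta_l\ge r_{l+1}(\xi_{l+1}-\theta_l)>0$, so the left side is at most
$$\frac1{r_{l+1}}\int_0^{\xi_j}\frac{(v-\theta_l)^+}{\xi_{l+1}-\theta_l}\,\frac{dv}{v(1-v)} .$$
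Since $v\le\xi_{l+1}$, replacing $\theta_l$ by $\theta_{l+1}$ does not decrease the integrand. This replacement produces the right side of (12).

Now take a feasible $c$, and process the indices on each side of $i^*$ in increasing order. If $c$ agrees with $c^*$ before $l$, feasibility forces $c_l\ge c_l^*$. Add $(c_l-c_l^*)\Delta_l/\Delta_{l+1}$ to $c_{l+1}$, unless $l$ is last on its side, and lower $c_l$ to $c_l^*$. The cost does not increase. Constraint $l$, if present, still holds by (11), and the later constraints hold by (12). The process ends at $c^*$. □

**Theorem 3.** *For LF-SITS and every channel, $N_j(T)/\log T\to c_j^*$ almost surely for each $j\ne i^*$. Moreover, $R(T)/\log T\to C_{\rm mon}$ almost surely and in $L^1$.*

*Proof.* By (9) and Lemmas 5(b) and 6, it suffices to prove the first assertion for $j\in J$. Let $I_t=\sum_{l\in A_j}N_lD^+(\theta_l,\xi_j)$. We show that for each $\epsilon>0$, almost surely for all large $t$,
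$$t^{-\epsilon}e^{-I_t}\le\pi_t\le t^{\epsilon}e^{-I_t}+\omega_t,\qquad\text{where }\sum_t\omega_t<\infty. \tag{13}$$
By Lemma 5, we may assume that $i^*$ is drawn first and that $N_l\le K\log t$ for $l\in A_j$. Lemma 2(b) then shows, for fixed $x<x'$ and $l\in A_j$, that both $-\log S_l(x)$ and $-\log Q_l(x,x')$ equal
$$N_lD^+(\theta_l,x)+o(\log t). \tag{14}$$

*Upper estimate.* Fix $x<\xi_j$ and $z\in(\theta_*,1)$. By (8) and Lemma 3(c), the wins by $j$ with $\lambda_j<x$ or $\lambda_*>z$ contribute a summable term $\omega_t$. Every other win by $j$ has $\lambda_l\ge x$ for all $l\in A_j$.

These indices have floor 0 if $j>i^*$, and floor $\lambda_*\le z$ if $j<i^*$. By Lemma 1(a), the probability of such a win is at most
$$\prod_{l\in A_j}S_l(x)\qquad\text{or}\qquad\prod_{l\in A_j}\frac{S_l(x)}{S_l(z)},$$
respectively. For $l<i^*$ we have $D^+(\theta_l,z)\le D(\theta_*,z)$. The upper estimate follows from (14) when $x$ is close to $\xi_j$ and $z$ is close to $\theta_*$.

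*Lower estimate.* Write $A_j=\{h+1,\dots,j\}$. Choose
$$\min\{1,\rho\xi_j\}>x_h>x_{h+1}>\dots>x_j>\xi_j,$$
and put $w=r_jx_j>\mu_*$. For large $t$ we have $w\ge\max_lr_l\nu_l$. Impose the following requirements as the draws are made.

1) Require $\lambda_*<w/r_*$. If $j>i^*$, also require $\lambda_*\ge x_h$, noting that $x_h<\rho\xi_j\le\theta_*$ in this case. The probability of this requirement tends to 1.
2) For $l\in A_j\setminus\{j\}$, require $x_l\le\lambda_l<w/r_l$. The ceiling is at least $x_{l-1}$, the floor is below $x_j$, and $w/r_l\ge\max\{x_h,\nu_l\}$. By Lemma 1(b), the probability is at least $Q_l(x_l,x_{l-1})/2$.
3) Require $\lambda_j\ge x_j$. The probability is at least $Q_j(x_j,x_{j-1})$.
4) Require every other draw to be tame.

Together these make $j$ win. So $\pi_t$ is at least a constant times $\prod_{l\in A_j}Q_l(x_l,x_{l-1})$. The lower estimate follows from (14) when $x_h$ is close to $\xi_j$.

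We finish by induction on $j$. The induction hypothesis and (9) give
$$I_t=(G_j+o(1))\log t+N_jD(\theta_j,\xi_j).$$
By (13) with $\epsilon$ small, (U) applies to every $c>c_j^*$ and (L) applies to every $c\in(0,c_j^*)$. □

## VI. Lower Bound

Throughout this section, the order is fixed and is not safe for the channel. Let $k$ be the largest index below $i^*$ that is drawn before $i^*$, so that $\lambda_k$ is the ceiling of $i^*$. Let $\lambda_b$ be the floor of $k$. Then $i^*<b\le n+1$. We set $\theta_{n+1}=0$.

**Theorem 4.** *If $r_k<\mu_*$, then $\liminf R(T)/T>0$ almost surely. In every case, $\mathbb ER(T)\ge T^{\alpha-o(1)}$, where*
$$\alpha=1-\frac{D(\theta_b,\theta_k)}{D(\theta_b,\xi_k)}>0\ \text{ if }\xi_k<1,\qquad\alpha=1\ \text{ otherwise}.$$

The exponent is positive because $\theta_b<\theta_k<\xi_k$. We first show that the lower tail of $\lambda_k$ causes mistakes.

**Lemma 7.** *There are a constant $\delta\in(0,1)$ with $\delta\ge\theta_b$, and an almost surely positive $\kappa$ depending only on the outcomes at rates other than $r_k$, such that in every slot*
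$$\mathbb P_t(i(t)\ne i^*)\ge\kappa F_k(\delta). \tag{15}$$
*Moreover, for each $j\ne k$ in the floor chain of $k$, there is a constant $x'\in(\xi_j,1]$ such that*
$$\mathbb P_t(i(t)\ne i^*,\ \lambda_j\ge\xi_j)\ge\kappa F_k(\delta)Q_j(\xi_j,x'). \tag{16}$$

*Proof.* Put $z_0=1$ and choose $z_1>\dots>z_{k-1}$ in $(\theta_*/\rho,\theta_*)$. Require $\lambda_a\ge z_a$ for every $a<k$. As in Lemma 3(b), each requirement has conditional probability at least $\inf_mQ_{a,m}(z_a,z_{a-1})>0$. We absorb such factors into $\kappa$.

*Case 1: $b\le n$.* Take $\delta=\theta_b$. If $j\ne k$ is in the floor chain of $k$, then no index in $[k,j)$ is drawn before $j$. Its ceiling is therefore at least $x':=z_{k-1}>\theta_*/\rho\ge\xi_j$.

Require $\lambda_b\ge\delta/\rho$, which has probability at least $\inf_mQ_{b,m}(\delta/\rho,x')>0$. Then require $\lambda_k<\rho\lambda_b$. By Lemma 1(a), this has probability at least $1-S_k(\delta)^\gamma\ge\gamma F_k(\delta)$. Now $r_*\lambda_*\le r_*\lambda_k<r_b\lambda_b$, which proves (15). For (16), also require $\lambda_j\ge\xi_j$. If $j=b$, this replaces the earlier requirement on $\lambda_b$.

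*Case 2: $b=n+1$ and $k>1$.* Take $\delta<r_1z_1/r_n$ and require $\lambda_k\le\delta$. This has probability at least $F_k(\delta)$, and index 1 then beats $i^*$.

*Case 3: $b=n+1$ and $k=1$.* Index 1 is drawn first. If $i^*$ were $n$, it would be drawn second by the maximality of $k$, and the order would be safe. So $i^*<n$.

Take $\delta=\theta_n$ and $\beta=\rho^{-1/n}$. Require $\lambda_1\le\delta$, and require every later draw to exceed $\beta$ times its ceiling. By Lemma 1(c), the requirement on index $l$ has probability at least $\inf_mQ_{l,m}(\beta\delta,\delta)>0$. Then $\lambda_n>\lambda_1/\rho\ge\lambda_*/\rho$, so index $n$ beats $i^*$. □

*Proof of Theorem 4.* Let $x<\xi_k$, $z=r_kx/r_*<\theta_*$ and $z'=\min\{\rho z,1\}$. If $k$ wins with $\lambda_k\le x$, then $\lambda_*\le\min\{z,\lambda_k/\rho\}$. By (6),
$$\mathbb P_t(i(t)=k,\ \lambda_k\le x)\le F_*(z)/F_*(z'), \tag{17}$$
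and almost surely there are only finitely many such wins.

If $r_k<\mu_*$, we may take $x=1$. Then $k$ wins only finitely often, so $F_k(\delta)$ is eventually a positive constant. By (15) and Lévy's lemma, $\liminf R(T)/T>0$. Fatou's lemma gives the same conclusion in expectation.

Now let $\xi_k\le1$. Taking $x=y/r_k$ above and using Lemma 3(a), we see that $N_k(t)=O(\log t)$ almost surely. Fix $x\in(\theta_k,\xi_k)$ and $\epsilon>0$, and put
$$p=\theta_b,\qquad T_0=\lceil\log^3T\rceil,\qquad M=\Big\lceil\frac{(1+\epsilon)\log T}{D(p,x)}\Big\rceil .$$
Let $\mathbb P'$ be the law under which transmissions at rate $r_k$ after slot $T_0$ succeed with probability $p$, with everything else unchanged. Let $\tau$ be the slot of the $(M+1)$st such transmission, or $T$ if that is earlier.

In Steps 1–3, assertions hold with $\mathbb P'$-probability tending to 1, simultaneously for $T_0<t\le\tau$. The $o(\cdot)$ terms can be taken deterministic and uniform in $t$.

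*Step 1: mistakes are frequent.* The process up to $T_0$ is unchanged. Hence $N_*(T_0)\ge\log^2T$ by Lemma 3(b), and $N_k(T_0)\le\sqrt{\log T}$. Lemma 2(a) and Kolmogorov's maximal inequality give, respectively,
$$F_*(z)/F_*(z')\le T^{-2},\qquad|s_k-pN_k|\le(\log T)^{2/3}. \tag{18}$$
If $N_k\le(\log T)^{3/4}$, use $F_k(\delta)\ge\delta^{N_k+1}$. Otherwise $s_k/N_k\to p\le\delta$ and $N_k=O(\log T)$, so (5) applies. In both cases,
$$\kappa F_k(\delta)\ge T^{-o(1)}. \tag{19}$$

*Step 2: the floor chain is explored.* Let $j\ne k$ be in the floor chain of $k$. The event in (16) makes the slot high and its winner suboptimal. The $\mathbb P'$-expected number of such slots in $(T_0,\tau]$ is $O(\log T)$. For winners other than $k$, this follows from the proof of Lemma 3(a), and $k$ wins at most $M+1$ times.

By Markov's inequality, the conditional probabilities in (16) sum to at most $\log^2T$ over $(T_0,\tau]$. With (19), this gives
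$$\sum_{T_0<t\le\tau}Q_{j,N_j(t-1)}(\xi_j,x')\le T^{o(1)}.$$
For each $\epsilon'>0$, Lemma 2(b) bounds $Q_{j,m}(\xi_j,x')$ below by a positive random multiple of $e^{-(1+\epsilon')mD(\theta_j,\xi_j)}$. Since $N_j$ is nondecreasing and $\epsilon'$ is arbitrary, in slot $t$ we have
$$N_jD(\theta_j,\xi_j)\ge\log(t-T_0)-o(\log T). \tag{20}$$

*Step 3: rate $r_k$ is used at most $M$ more times.* Consider a slot before which $r_k$ has been used exactly $M$ times since $T_0$. Apply Lemma 4 with the pair $(p,x)$ for $k$ and the pairs $(\theta_j,\xi_j)$ for the rest of its floor chain. These are ordered as required, since $p=\theta_b$, and $x>\theta_*>\xi_b$ when $b\le n$.

The hypothesis holds for $k$ by (18) and (5), and for the other indices by (20) and Lemma 2(c), with
$$L=\big(\log(t-T_0)-o(\log T)\big)^+,\qquad L'=(1+\epsilon)\log T,\qquad\omega=o(\log T).$$
Together with (17) and (18), this gives
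$$\mathbb P_t(i(t)=k)\le\frac{T^{-\gamma\epsilon+o(1)}}{t-T_0}+T^{-2}.$$
These bounds sum to $o(1)$ over $T_0<t\le T$. So, with $\mathbb P'$-probability tending to 1, there is no $(M+1)$st transmission by slot $T$.

*Step 4: change of measure.* Let $m$ and $s$ be the numbers of transmissions and successes at rate $r_k$ during $(T_0,T]$. By (15) and Steps 1–3, there is an event $\mathcal A$, determined by the history up to $T$, with $\mathbb P'(\mathcal A)\to1$, on which
$$m\le M,\qquad s=pm+o(\log T),\qquad\sum_{t\le T}\mathbb P_t(i(t)\ne i^*)\ge T^{1-o(1)}.$$
If $p=0$, we also include $s=0$ in $\mathcal A$. The probabilities in the sum are the same functions of the history under both laws. On $\mathcal A$, the likelihood ratio of the true law to $\mathbb P'$ is
$$\frac{\theta_k^{\,s}(1-\theta_k)^{m-s}}{p^s(1-p)^{m-s}}\ge e^{-MD(p,\theta_k)-o(\log T)} .$$
Therefore
$$\mathbb ER(T)\ge\Big(\min_{j\ne i^*}\Delta_j\Big)T^{1-o(1)}\,\mathbb P(\mathcal A)\ge T^{1-(1+\epsilon)D(p,\theta_k)/D(p,x)-o(1)}.$$
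Let $\epsilon\downarrow0$ and $x\uparrow\xi_k$. □

**Corollary 1.** *Let $n\ge3$, with arbitrary rates.*

*(a) SITS has logarithmic expected regret if and only if $i^*=1$. Its regret is almost surely linear whenever $i^*>1$ and $r_{i^*-1}<\mu_*$.*

*(b) Every fixed order other than the descending one has almost surely linear regret on a nonempty open set of channels.*

*Proof.* The SITS order is safe only if $i^*=1$, and otherwise $k=i^*-1$. Theorems 1 and 4 give (a).

An order that is not descending draws some index $k$ before $k+1$. Take strictly decreasing channels with $\theta_1,\dots,\theta_{k+1}$ near 1 and the other coordinates near 0. Then $i^*=k+1$ is capped and $r_k<\mu_*$. If $i^*=n$, the order cannot begin with $1,n$, because $n-1\ge2$ precedes $n$. So the order is not safe, and Theorem 4 applies. □

## VII. The 802.11g Scenarios

The table evaluates our formulas for the three channels used in [1], with rates $6,9,12,18,24,36,48,54$ Mbit/s. The entries are calculated from the theorems, not simulated. For SITS we have $k=i^*-1$ and $b=n+1$, so $\alpha=1-\log(1-\theta_k)/\log(1-\xi_k)$ when $\xi_k<1$.

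| Scenario | $i^*$ | SITS: $\mathbb ER(T)$ | Descending: $C_{\rm ind}$ | LF-SITS: $C_{\rm mon}$ |
|---|---|---|---|---|
| Gradual | 4 | $\Omega(T^{0.56})$ | 830.3 | 759.1 |
| Steep | 5 | $\Theta(T)$ | 135.7 | 67.1 |
| Lossy | 6 | $\Omega(T^{0.19})$ | 615.5 | 579.1 |

In base-2 logarithms, the last column becomes 526.2, 46.5 and 401.4. The first and third values agree with those of (2) reported in [1]. For the steep scenario, [1] lists 45.56 for the bound and 46.49 for the simulation, and these two figures appear to be interchanged.

## VIII. Conclusion

With three or more rates, no fixed order of sequential sampling is both reliable on every channel and able to improve on the unstructured regret constant. Drawing the leader first achieves both and is asymptotically optimal, even though it does not sample from the constrained posterior.

Our results are asymptotic. They do not determine the horizon at which an unsafe order becomes visibly worse, and we do not claim that the exponent in Theorem 4 is sharp when it is below 1.
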